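# Worst-case optimal multi-step modulus-based splittings for diagonally dominant vertical complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider vertical complementarity problems with at least two system matrices, scaled so that the Jacobi map contracts by a factor $\mu<1$ in the maximum norm. The splittings of an $\ell$-step modulus-based method may be arbitrary, but must be independent of the constant vectors of the problem. For every fixed $\ell$, we prove that the best convergence factor that can be guaranteed in all dimensions is exactly $\mu^\ell$. The Jacobi splitting attains it. The lower bound holds for linear problems with two $M$-matrices or with four symmetric $M$-matrices, and it persists if a fixed number of earlier iterates is reused linearly. With one nonlinear component, we obtain an explicit bound that holds for any amount of memory.

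**Keywords:** vertical complementarity problem; two-step; modulus-based method; optimal splitting; lower bound

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $M_1,\dots,M_s\in\mathbb R^{n\times n}$, mappings $g_1,\dots,g_s:\mathbb R^n\to\mathbb R^n$ and vectors $q_1,\dots,q_s\in\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for $z\in\mathbb R^n$ satisfying, in every component,

$$\min\{z,r_1(z),\dots,r_s(z)\}=0,\qquad r_i(z)=M_iz+g_i(z)+q_i. \tag{1.1}$$

When all $g_i$ vanish, this is the vertical linear complementarity problem (VLCP) [5]. If also $s=1$, it is the linear complementarity problem (LCP). Discrete Hamilton-Jacobi-Bellman equations and discounted dynamic programs are typical sources of (1.1).

Modulus-based matrix splitting methods were introduced for the LCP in [3], and their two-step version in [20]. They were carried over to the VLCP in [10, 13] and to the VNCP in [18]; see [17, 19] for later variants. Guo, Lu and Zheng [9] constructed the two-step method for the VNCP and proved its convergence under $H$-splitting and ordering assumptions. They asked how the two splittings should be chosen optimally, and suggested combining them with other acceleration techniques.

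The closest lower bounds that we know concern value iteration and first-order optimization. Goyal and Grand-Clément [8] and Lee and Ryu [12] bound the progress made in fewer than $n$ iterations by methods obeying a span condition. A general splitting violates that condition, and their hard examples, which have a single matrix, are solved in one step by inverting it. Arjevani, Shalev-Shwartz and Shamir [2] obtain asymptotic bounds from characteristic polynomials, under structural restrictions on the coefficient matrices. Akian et al. [1] describe the spectra that certain scalar momentum schemes can accelerate. None of these results applies to arbitrary, dense, noncommuting splittings.

In this work, we answer the worst-case form of the question in [9]. Suppose that $s\ge2$ and $\|I-M_i-g_i'(z)\|_\infty\le\mu<1$. Allow the splittings to depend in any way on the $M_i$ and $g_i$, but not on the $q_i$. Then, over all dimensions, the optimal convergence factor of the two-step method is exactly $\mu^2$, and that of the $\ell$-step method is $\mu^\ell$. The lower bound already holds for linear problems whose Jacobi splittings satisfy the $H$-splitting and ordering assumptions of [9].

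The proof places parity functions of the active constraints in the determinant of the Jacobian. The high degree of parity and the use of symmetrization come from the polynomial method [4, 15], and evaluating a characteristic polynomial at $1$ is in the spirit of [2]. The main work is to turn a degree bound into a bound on the spectral radius of a product of arbitrary matrices.

Section 2 formulates the methods and gives the upper bound. Section 3 proves the spectral lower bounds. Section 4 presents the extremal problems and the optimality theorem, and Section 5 concludes.

## 2. Multi-step methods

We write $\rho(\cdot)$ for the spectral radius, $e_j$ for a unit coordinate vector and $x_+=\max\{x,0\}$. Absolute values and inequalities are entrywise.

For $0<\mu<1$, let $\mathcal K_s(\mu)$ consist of the data $(M_i,g_i)_{i=1}^s$, in any dimension, such that each $g_i$ is continuously differentiable, acts componentwise, is nondecreasing, and satisfies

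$$\|I-M_i-g_i'(z)\|_\infty\le\mu\qquad\text{for all }z. \tag{2.1}$$

This is a normalized form of diagonal dominance. Indeed, suppose that $0\le g_i'\le U_i$ with $U_i$ diagonal, that each $M_i$ has a positive diagonal part $D_{M_i}$, and that one positive diagonal matrix $\Lambda$ makes every $M_i\Lambda$ strictly diagonally dominant. Substituting $z=\Lambda\tilde z$ and multiplying $r_i$ by $\Lambda^{-1}(D_{M_i}+U_i)^{-1}$ then gives (2.1) for some $\mu<1$.

Let $\Omega$ be a positive diagonal matrix, let $M_i=F_i-G_i$, and put $u_i=g_i+q_i$. For $Y=(Y_1,\dots,Y_s)$, set $\varphi(Y)=\sum_{i=1}^{s-1}2^{s-i-1}Y_i+Y_s$. One step of the methods in [9, 18] maps $x$ to the solution $\hat x$ of

$$(2^{s-1}\Omega+\varphi(F))\hat x=\varphi(G)x+(2^{s-1}\Omega-\varphi(M))|x|+\Omega\sum_{j=2}^s2^{s-j+1}|w_j|-2\varphi(u(x_+)). \tag{2.2}$$

Here the matrix on the left is nonsingular and, with $r_i=r_i(x_+)$,

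$$w_s=\Omega^{-1}(r_{s-1}-r_s),\qquad w_j=\Omega^{-1}(r_{j-1}-r_j)+(w_{j+1})_+\quad(2\le j<s).$$

The parameter $\sigma$ of [9], which only rescales $x$, has been set to $2$. The two-step method applies (2.2) with two sets of splittings in turn. (We read $u_{j-1}(z^{(k)})$ in [9, (2.3)] as $u_{j-1}(z^{(k+1/2)})$. This matters only for nonlinear problems with $s\ge3$.)

**Lemma 2.1.** *Step (2.2) is $\hat x=x-PR(x)$, where*

$$P=2^s(2^{s-1}\Omega+\varphi(F))^{-1},\qquad R(x)=\min_i r_i(x_+)+\Omega(x-x_+).$$

*Proof.* Let $\underline r_j=\min_{i\ge j}r_i$. Backward induction gives $\Omega w_j=r_{j-1}-\underline r_j$, so $\Omega|w_j|=r_{j-1}+\underline r_j-2\underline r_{j-1}$. By telescoping,

$$\Omega\sum_{j=2}^s2^{s-j+1}|w_j|=2\varphi(r)-2^s\underline r_1.$$

Since $2\varphi(r)=\varphi(M)(|x|+x)+2\varphi(u(x_+))$, the right side of (2.2) equals

$$\varphi(F)x+2^{s-1}\Omega|x|-2^s\underline r_1=(2^{s-1}\Omega+\varphi(F))x-2^sR(x).\qquad\square$$

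The zeros of $R$ correspond bijectively to the solutions of (1.1), through $z^*=x^*_+$ and $x^*=z^*-\Omega^{-1}\min_i r_i(z^*)$.

**Lemma 2.2.** *For data in $\mathcal K_s(\mu)$, problem (1.1) has a unique solution for every $q=(q_1,\dots,q_s)$. With the Jacobi choice $\Omega=F_1=\dots=F_s=I$, step (2.2) satisfies $\|\hat x-x^*\|_\infty\le\mu\|x-x^*\|_\infty$ for all $x$.*

*Proof.* This choice gives $P=I$ and $\hat x=\max_i\{x_+-r_i(x_+)\}$. By (2.1), this map is a contraction with constant $\mu$. □

The lower bounds will hold for the following larger class of methods.

**Method 2.1.** *Choose $\Omega$, an integer $N$, and real matrices $E$, $W_t$, $V_t$, $C_t$ of sizes $N\times n$, $N\times N$, $N\times n$, $n\times N$, respectively, such that*

$$W_tE=E,\qquad C_tE=I,\qquad t=1,\dots,\ell. \tag{2.3}$$

*Starting from $v=v^{(k)}\in\mathbb R^N$, obtain $v^{(k+1)}$ by the successive updates*

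$$v\leftarrow W_tv-V_tR(C_tv),\qquad t=1,\dots,\ell.$$

By (2.3), each update fixes $v^*=Ex^*$. The case $N=n$, $E=W_t=C_t=I$ contains the $\ell$-step modulus-based method with arbitrary splittings, and hence [9, Method 2.2]. Taking $N=pn$ and $E=(I,\dots,I)^T$ also allows relaxation and momentum based on $p$ iterates, with matrix coefficients.

The *convergence factor* $\Theta(q)$ is the infimum of all $\theta>0$ for which there are a constant $C$ and a neighbourhood of $v^*$ such that

$$\|v^{(k)}-v^*\|\le C\theta^k\|v^{(0)}-v^*\|\qquad(k\ge0) \tag{2.4}$$

for all $v^{(0)}$ in that neighbourhood. The constant and the neighbourhood may depend on the problem and on the method.

Define

$$T(A)=(W_\ell-V_\ell AC_\ell)\cdots(W_1-V_1AC_1).$$

If $R$ is differentiable at $x^*$ with Jacobian $A$, letting $v^{(0)}\to v^*$ in (2.4) gives $\|T(A)^k\|\le C\theta^k$. Therefore

$$\Theta(q)\ge\rho(T(A)). \tag{2.5}$$

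## 3. Convergence analysis

Fix $\mu\in(0,1)$ and integers $\ell\ge1$, $m\ge0$, $L\ge2$, and put

$$c=\frac{\mu}{2(\ell+m)}.$$

For $\xi=(\xi_{aj})\in\{\pm1\}^{\ell\times L}$ and $y\in\mathbb R^m$, we define two families of matrices $B=B(\xi,y)$. In both, $\ell$ long cycles and $m$ cycles of length two pass through a common index $0$.

The *signed family* has the indices $0$, $b$ and $(a,j)$, where $1\le b\le m$, $1\le a\le\ell$ and $1\le j\le L$. It is given by

$$\begin{aligned}
(Bx)_0&=c\sum_bx_b+c\sum_ax_{a,L},&\qquad (Bx)_b&=cy_bx_0,\\
(Bx)_{a,1}&=c\,\xi_{a1}x_0,&(Bx)_{a,j}&=\mu\,\xi_{aj}x_{a,j-1}\quad(j\ge2).
\end{aligned}$$

The *nonnegative family* has two indices $(a,j,\iota)$, $\iota=\pm1$, in place of each $(a,j)$. It is given by

$$\begin{aligned}
(Bx)_0&=c\sum_bx_b+c\sum_ax_{a,L,1},&\qquad (Bx)_b&=cy_bx_0,\\
(Bx)_{a,1,\iota}&=\tfrac c2(1+\iota\xi_{a1})x_0,&(Bx)_{a,j,\iota}&=\mu\,x_{a,j-1,\iota\xi_{aj}}\quad(j\ge2).
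\end{aligned}$$

All statements in this section apply to either family. In both, the entries of $B$ are affine functions of $\xi$, and $n\le2\ell L+m+1$. For $h=(y,\tau)\in\mathbb R^{m+1}$, put

$$A(\xi,h)=I-B(\xi,y)+\tau e_0e_0^T,\qquad \chi_a(\xi)=\prod_{j=1}^L\xi_{aj},\qquad X(\xi)=\sum_{a=1}^\ell\chi_a(\xi).$$

Deleting row and column $0$ leaves a unit triangular matrix. Its Schur complement gives

$$\det A(\xi,h)=\psi(h)-\epsilon X(\xi),\qquad \psi(h)=\psi_*+\tau-c^2\sum_by_b. \tag{3.1}$$

For the signed family, $\epsilon=c^2\mu^{L-1}$ and $\psi_*=1$. For the nonnegative family, $\epsilon=c^2\mu^{L-1}/2$ and $\psi_*=1-\ell\epsilon$. In both cases,

$$c^3\mu^L\le\epsilon\le\mu^L, \tag{3.2}$$

and $0\le\psi(h)\le2$ whenever $y\in[0,1]^m$ and $0\le\tau\le1$.

Given any instance of Method 2.1 with $\ell$ steps, write

$$\Delta(\xi,h,\lambda)=\det\big(I-\lambda T(A(\xi,h))\big).$$

The degree of a function on a discrete cube means the degree of its multilinear representation.

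**Lemma 3.1.** *The following statements hold.*

*(I) $\Delta(\xi,h,\lambda)$ is a polynomial of total degree at most $\ell$ in $h$.*

*(II) $\Delta(\xi,h,1)=(\psi(h)-\epsilon X(\xi))\,Q(\xi,h)$, where $Q$ is a polynomial of total degree at most $\ell-1$ in $h$.*

*(III) The trace of $T(A(\xi,h))^k$ has degree at most $k\ell$ in $\xi$. So does the coefficient of $\lambda^k$ in the Taylor series of $\Delta(\xi,h',\lambda)/\Delta(\xi,h,\lambda)$ at $0$, for any $h,h'$.*

*Proof.* We have $A(\xi,h)=A(\xi,0)+(\tau e_0-c\sum_by_be_b)e_0^T$. Each factor of $T$ therefore depends on $h$ through a rank-one term with a fixed row vector, so all its minors are affine in $h$. By the Cauchy-Binet formula, every minor of $T$ has degree at most $\ell$. This proves (I).

If $Ax=0$ and $x\ne0$, then (2.3) gives $T(A)Ex=Ex\neq0$. By (3.1), $\Delta(\xi,\cdot,1)$ thus vanishes on the hyperplane $\psi(h)=\epsilon X(\xi)$, and (II) follows from (I).

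The entries of $T$ have degree at most $\ell$ in $\xi$. Together with the expansion $\Delta=\exp(-\sum_{k\ge1}\lambda^k\operatorname{tr}T^k/k)$ near $\lambda=0$, this gives (III). □

A *box* is a family of points $h_S=h_\emptyset+\sum_{a\in S}h^a$, indexed by $S\subseteq\{1,\dots,\ell\}$, such that

$$\psi(h_S)=\psi(h_\emptyset)-c^2|S|\in[0,2].$$

The next lemma is the central estimate.

**Lemma 3.2.** *Let $(h_S)$ be a box and let $0<\eta\le\mu$. Assume that*

$$\Delta(\xi,h_\emptyset,\lambda)\ne0,\qquad |\Delta(\xi,h_S,\lambda)|\le K|\Delta(\xi,h_\emptyset,\lambda)| \tag{3.3}$$

*for all $\xi$, all $S$ and all complex $\lambda$ with $|\lambda|\le\eta^{-\ell}$. Then*

$$K\max\{\eta/\mu,\ \mu\}^L\ge c^{11\ell}.$$

*Proof.* Let $\mathbb E$ denote the average over $\xi$, and let $\chi_J=\prod_{a\in J}\chi_a$. The function $\chi_J$ is orthogonal to every function of degree less than $L|J|$. By Lemma 3.1(III), the holomorphic function

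$$\lambda\mapsto\mathbb E\left[\chi_J(\xi)\frac{\Delta(\xi,h_S,\lambda)}{\Delta(\xi,h_\emptyset,\lambda)}\right]$$

vanishes at $0$ to order at least $L|J|/\ell$. It is bounded by $K$ for $|\lambda|\le\eta^{-\ell}$, so the Schwarz lemma gives

$$\left|\mathbb E\left[\chi_J(\xi)\frac{\Delta(\xi,h_S,1)}{\Delta(\xi,h_\emptyset,1)}\right]\right|\le K\eta^{L|J|}. \tag{3.4}$$

Put $\psi_j=\psi(h_\emptyset)-c^2j$. Define $\pi_\xi(w)=\sum_{i=0}^\ell\gamma_i(\xi)w^i$ by the interpolation conditions

$$\pi_\xi(\psi_j)=\binom\ell j^{-1}\sum_{|S|=j}\frac{\Delta(\xi,h_S,1)}{\Delta(\xi,h_\emptyset,1)},\qquad j=0,\dots,\ell.$$

The nodes do not depend on $\xi$, lie in $[0,2]$, and are at least $c^2$ apart. Every coefficient of each of the $\ell+1\le2^\ell$ Lagrange basis polynomials therefore has modulus at most $3^\ell c^{-2\ell}$. By (3.4),

$$|\mathbb E[\gamma_i\chi_J]|\le K'\eta^{L|J|},\qquad K'=6^\ell c^{-2\ell}K. \tag{3.5}$$

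Since $Q$ has degree at most $\ell-1$, we have $\sum_S(-1)^{|S|}Q(\xi,h_S)=0$. Thus the averages of $Q(\xi,h_S)$ over $|S|=j$ have zero $\ell$th difference in $j$, and are the values at $\psi_j$ of a polynomial of degree at most $\ell-1$. By Lemma 3.1(II) and uniqueness of interpolation, $w-\epsilon X(\xi)$ divides $\pi_\xi(w)$. Also $\pi_\xi(\psi_0)=1$. Hence

$$\sum_{i=0}^\ell\gamma_i\epsilon^iX^i=0,\qquad \sum_{i=0}^\ell\gamma_i\psi_0^i=1. \tag{3.6}$$

Let $\kappa=\max\{\eta/\mu,\mu\}^L$ and fix $0\le k\le\ell$. Multiply the first identity in (3.6) by $\chi_1\cdots\chi_k$, expand the powers of $X$, and average. This gives a vanishing sum of at most $(\ell+1)^\ell\le c^{-\ell}$ terms $\epsilon^i\mathbb E[\gamma_i\chi_J]$, where

$$\chi_J=\chi_{a_1}\cdots\chi_{a_i}\,\chi_1\cdots\chi_k,\qquad |J|\ge k-i.$$

We estimate these terms by (3.2) and (3.5).

**Case 1.** If $i\le k$ and $J=\emptyset$, then $i=k$ and $(a_1,\dots,a_k)$ is a permutation of $(1,\dots,k)$. These terms sum to $k!\,\epsilon^k\mathbb E\gamma_k$.

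**Case 2.** If $i\le k$ and $J\ne\emptyset$, the term has modulus at most $K'\mu^{L(i+|J|)}(\eta/\mu)^{L|J|}\le K'\mu^{Lk}\kappa$.

**Case 3.** If $i>k$, the term has modulus at most $K'\mu^{L(k+1)}\le K'\mu^{Lk}\kappa$.

It follows that

$$|\mathbb E\gamma_k|\le c^{-\ell}K'\kappa\,(\mu^L/\epsilon)^k\le c^{-4\ell}K'\kappa.$$

Now average the second identity in (3.6). Since $\sum_{i\le\ell}2^i\le3^\ell$ and $c\le1/2$, we obtain

$$1\le18^\ell c^{-6\ell}K\kappa\le c^{-11\ell}K\kappa.\qquad\square$$

To apply Lemma 3.2, we must deduce (3.3), with a sufficiently small $K$, from a bound on spectral radii alone. When $\tau$ varies over an interval, this follows from a conformal mapping argument of the kind used for gain margins in control theory [16].

**Theorem 3.1.** *Let $m=0$ and assume that*

$$\nu:=\frac\ell L\left(2\ln(2L)+11\ln\frac{2\ell}\mu\right)<\ln\frac1\mu. \tag{3.7}$$

*Then every instance of Method 2.1 with $\ell$ steps, for any $N$, satisfies*

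$$\max\{\rho(T(A(\xi,\tau))):\ \xi\in\{\pm1\}^{\ell\times L},\ \mu/8\le\tau\le3\mu/8\}\ge(\mu e^{-2\nu})^\ell.$$

*Proof.* Let $\theta>0$ be any upper bound for this maximum. The points $\tau_S=3\mu/8-c^2|S|$ lie in the stated interval and form a box. For fixed $\xi$ and $S$, the function

$$f(\lambda)=\int_{\tau_\emptyset}^{\tau_S}\frac{\partial_\tau\Delta(\xi,\tau,\lambda)}{\Delta(\xi,\tau,\lambda)}\,d\tau$$

is holomorphic for $|\lambda|<1/\theta$. It satisfies $f(0)=0$ and $e^{f(\lambda)}=\Delta(\xi,\tau_S,\lambda)/\Delta(\xi,\tau_\emptyset,\lambda)$.

As a polynomial in $\tau$, $\Delta$ has at most $\ell$ roots, none of them on the segment of integration. Each root contributes a change of argument of modulus less than $\pi$, so $|\operatorname{Im}f|<\pi\ell$. Thus $\hat f=\tanh(f/(4\ell))$ takes values in the unit disc, and the Schwarz lemma gives $|\hat f(\lambda)|\le\theta|\lambda|$. With $\alpha=1-1/L$, we get

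$$|e^{f(\lambda)}|=\left|\frac{1+\hat f(\lambda)}{1-\hat f(\lambda)}\right|^{2\ell}\le(2L)^{2\ell}\qquad(|\lambda|\le\alpha/\theta).$$

Put $\eta=(\theta/\alpha)^{1/\ell}$. If $\eta\le\mu$, Lemma 3.2 gives $\max\{\eta/\mu,\mu\}\ge e^{-\nu}$, and (3.7) then forces $\eta\ge\mu e^{-\nu}$. This inequality is trivial if $\eta>\mu$. Finally, $\alpha\ge e^{-2/L}\ge e^{-\nu}$, so $\theta=\alpha\eta^\ell\ge(\mu e^{-2\nu})^\ell$. □

For linear problems, only the values $\tau=0$ and $y\in\{0,1\}^m$ are available. We shall find a suitable box among the faces of this cube.

Call an edge $\{y,y'\}$ of $\{0,1\}^m$ *$\kappa$-steep* for a real function $f$ if

$$|f(y)-f(y')|>\kappa\min\{|f(y)|,|f(y')|\}.$$

Let $\beta_d(m,\kappa)$ be the largest fraction of $\kappa$-steep edges for a function of degree at most $d$. Quantitative statements related to the next lemma are known in the theory of polynomial threshold functions; see [11]. We give a direct proof, using Erdős's antichain argument [7].

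**Lemma 3.3.** *For fixed $d\ge0$ and $\kappa>0$, we have $\beta_d(m,\kappa)\to0$ as $m\to\infty$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Fix $k\ge2$ and $\kappa'>0$ with $(1+\kappa')^k\le2$. Let $f$ have degree at most $d$, and choose a $k$-dimensional face uniformly at random.

For each direction $j$ of the face, the difference $\partial_jf$ has degree at most $d-1$ in the other $m-1$ variables. The projection of the face along $j$ is a uniformly random $(k-1)$-dimensional face in those variables. Hence, with probability at least $1-k^22^k\beta_{d-1}(m-1,\kappa')$, none of these $k$ differences has a $\kappa'$-steep edge on its projected face.

On such a face, each difference either vanishes identically, or has constant sign and varies by a factor of at most $2$. After reflecting and renumbering the coordinates of the face, we have

$$\sigma_j\le\partial_jf\le2\sigma_j,\qquad \sigma_1\ge\dots\ge\sigma_k\ge0.$$

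A $\kappa$-steep edge in direction $j$ requires $\sigma_j>0$ and has an endpoint in $Z_j=\{|f|<2\sigma_j/\kappa\}$. Fix the coordinates $j+1,\dots,k$. Raising any remaining coordinate increases $f$ by at least $\sigma_j$, so this slice of $Z_j$ is a union of at most $4/\kappa+1$ antichains. By Sperner's theorem, each antichain has density at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$.

The fraction of $\kappa$-steep edges in direction $j$ is therefore at most $2(4/\kappa+1)j^{-1/2}$. Averaging over directions and faces gives

$$\beta_d(m,\kappa)\le k^22^k\beta_{d-1}(m-1,\kappa')+4(4/\kappa+1)k^{-1/2}.$$

Let $m\to\infty$ and then $k\to\infty$. □

**Theorem 3.2.** *Fix $\ell,p\ge1$ and $0<\theta<\mu^\ell$. There is $m_0$ such that the following holds for each $m\ge m_0$ and all sufficiently large $L$, depending on $m$. For every instance of Method 2.1 with $\ell$ steps and $N\le pn$, there are $\xi\in\{\pm1\}^{\ell\times L}$ and $y\in\{0,1\}^m$ with*

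$$\rho\big(T(I-B(\xi,y))\big)>\theta.$$

*Proof.* Choose, in this order, $\alpha\in(0,1)$, $\delta>0$, $d\ge1$ and $m_0\ge\ell$ such that

$$\eta:=(\theta/\alpha)^{1/\ell}<\mu,\qquad e^{2\delta}\max\{\eta/\mu,\mu\}<1,\qquad 6p\ell\sum_{k>d}\alpha^k\le\delta, \tag{3.8}$$

$$\ell\,2^{\ell-1}\,2^{d\ell}\beta_\ell(m,1)<1\qquad(m\ge m_0). \tag{3.9}$$

The last choice is possible by Lemma 3.3. Fix $m\ge m_0$. Suppose that, for infinitely many $L>m$, some method makes all the spectral radii in the statement at most $\theta$. Fix one such method for each of these $L$, and omit $\tau=0$ from the notation. Define

$$a_{L,k}(\xi,y)=\frac{\operatorname{tr}\big[T(I-B(\xi,y))^k\big]}{L\theta^k},\qquad f_L(\xi,y,\zeta)=-\sum_{k\ge1}a_{L,k}(\xi,y)\frac{\zeta^k}k.$$

The numbers $a_{L,k}$ are real. Since $N\le3p\ell L$,

$$|a_{L,k}|\le3p\ell,\qquad \Delta(\xi,y,\zeta/\theta)=e^{Lf_L(\xi,y,\zeta)}\quad(|\zeta|<1). \tag{3.10}$$

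Let $\mathcal E$ be the set of edges of $\{0,1\}^m$. For $\mathsf e=\{y,y'\}\in\mathcal E$, put

$$\Gamma_L(\mathsf e)=\max_{k\le d}\max_\xi|a_{L,k}(\xi,y)-a_{L,k}(\xi,y')|,$$

and select a maximizing pair $(k,\xi^{\mathsf e,L})$. After passing to a subsequence, each $\Gamma_L(\mathsf e)$ converges and the selected $k=k(\mathsf e)$ does not depend on $L$. Call $\mathsf e$ *bad* if the limit is positive.

**Step 1: Reduction to a cube of fixed dimension.** Assign to each position $(a,j)$ the type

$$(\xi^{\mathsf e,L}_{aj})_{\mathsf e\in\mathcal E}\in\mathcal T:=\{\pm1\}^{\mathcal E}.$$

For $\omega\in\{\pm1\}^{\mathcal T}$, let $\xi^L(\omega)$ be the array whose entry at each position is the value of $\omega$ at the type of that position. If $\omega^{\mathsf e}$ sends each type to its $\mathsf e$th coordinate, then $\xi^L(\omega^{\mathsf e})=\xi^{\mathsf e,L}$.

The finite set $\mathcal T$ does not depend on $L$. By a diagonal argument, we may assume that

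$$a_{L,k}(\xi^L(\omega),y)\to a_k(\omega,y)\qquad\text{for all }k,\ \omega,\ y.$$

By Lemma 3.1(III), $a_k(\cdot,y)$ has degree at most $k\ell$. By (3.10), for $|\zeta|<1$,

$$f_L(\xi^L(\omega),y,\zeta)\to f(\omega,y,\zeta):=-\sum_{k\ge1}a_k(\omega,y)\frac{\zeta^k}k.$$

**Step 2: Few edges are bad.** Say that $\omega$ *separates* the edge $\{y,y'\}$ if $f(\omega,y,\cdot)\not\equiv f(\omega,y',\cdot)$.

If $\mathsf e=\{y,y'\}$ is bad, then $a_{k(\mathsf e)}(\cdot,y)-a_{k(\mathsf e)}(\cdot,y')$ has degree at most $d\ell$ and is nonzero at $\omega^{\mathsf e}$. This function is nonzero on at least a fraction $2^{-d\ell}$ of the cube, because it remains a nonzero function whenever the variables outside a monomial of maximal degree are fixed. Hence each bad edge is separated by at least a fraction $2^{-d\ell}$ of all $\omega$.

On the other hand, fix $\omega$. By analyticity, there is one real $\zeta_0\in(0,1)$ such that $f(\omega,y,\zeta_0)\ne f(\omega,y',\zeta_0)$ for all edges separated by $\omega$. The function

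$$y\mapsto\Delta(\xi^L(\omega),y,\zeta_0/\theta)$$

is real and has degree at most $\ell$, by Lemma 3.1(I). By (3.10), the ratio of its values across each separated edge tends to $0$ or $\infty$. For large $L$, all these edges are therefore $1$-steep for this function. Thus $\omega$ separates at most a fraction $\beta_\ell(m,1)$ of the edges.

Counting separating pairs in both ways shows that the fraction of bad edges is at most $2^{d\ell}\beta_\ell(m,1)$.

**Step 3: Application of Lemma 3.2.** An $\ell$-dimensional face has $\ell2^{\ell-1}$ edges. By (3.9) and averaging, some such face has no bad edge. Its vertices form a box $(y_S)$, and each is joined to $y_\emptyset$ by at most $\ell$ of its edges. By (3.8) and (3.10), for all large $L$ in the subsequence,

$$|f_L(\xi,y_S,\zeta)-f_L(\xi,y_\emptyset,\zeta)|\le d\ell\max_{\mathsf e\text{ in the face}}\Gamma_L(\mathsf e)+\delta\le2\delta$$

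for every $\xi$, every $S$ and every $|\zeta|\le\alpha$. Hence (3.3) holds with $K=e^{2\delta L}$. Lemma 3.2 gives

$$\big(e^{2\delta}\max\{\eta/\mu,\mu\}\big)^L\ge c^{11\ell}.$$

Since $c$ does not depend on $L$, this contradicts (3.8). □

## 4. Extremal examples

We now realize the matrices of Section 3 as Jacobians by changing only the constant vectors in (1.1). Let $\mathbf 1$ denote an array of ones, and put

$$B_1=B(-\mathbf 1,0),\qquad B_2=B(\mathbf 1,\mathbf 1).$$

These matrices have zero diagonals. Their absolute row and column sums are at most $\mu$, and at most $\mu/2$ in row and column $0$.

**Example 4.1.** *Use the signed family and let $M_i=I-B_i$, $i=1,2$. These are $H_+$-matrices with $|B_1|\le B_2$. Their Jacobi splittings satisfy assumptions (I)–(III) and (3.8) of [9], with $\Lambda=I$.*

**Example 4.2.** *Use the nonnegative family and let $M_i=I-B_i$, $i=1,2$. Both are nonsingular $M$-matrices. The VLCP is a discounted dynamic program with two actions and an option to stop.*

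**Example 4.3.** *Use the nonnegative family with $L$ odd. List first the index $0$ and the indices $(a,j,\iota)$ with $j$ even. Then $B_i=\begin{pmatrix}0&Y_i\\Z_i&0\end{pmatrix}$. Define*

$$M_i=\begin{pmatrix}I&-Y_i\\-Y_i^T&I\end{pmatrix},\qquad M_{i+2}=\begin{pmatrix}I&-Z_i^T\\-Z_i&I\end{pmatrix},\qquad i=1,2.$$

*These are four symmetric $M$-matrices with spectra in $[1-\mu,1+\mu]$.*

For larger $s$, repeat the last matrix. In the *linear version* of each example, $g_i=0$. In the *nonlinear version*, $m=0$ and

$$g_i(z)=\frac\mu2\arctan(z_0)\,e_0\qquad(1\le i\le s).$$

All these data belong to $\mathcal K_s(\mu)$.

**Lemma 4.1.** *Let $\xi\in\{\pm1\}^{\ell\times L}$ and $y\in\{0,1\}^m$. Let $\tau=0$ in the linear version and $0<\tau<\mu/2$ in the nonlinear version. In each example, there is $q$ such that, for every $\Omega$, the map $R$ is differentiable at its zero with Jacobian $A(\xi,(y,\tau))$.*

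*Proof.* Each row of $I-B(\xi,y)$ depends on at most one binary variable. Its $j$th row is therefore the $j$th row of some $M_{i(j)}$. Take $z^*>0$, with $\mu/(2+2(z_0^*)^2)=\tau$ in the nonlinear version. Choose $q$ so that $r_i(z^*)_j$ equals $0$ for $i=i(j)$ and $1$ otherwise. Then $R(z^*)=0$, and $R(x)_j=r_{i(j)}(x)_j$ for all $x$ near $z^*$. □

**Theorem 4.1.** *Fix $\mu\in(0,1)$, $s\ge2$ and $\ell,p\ge1$. Let $\mathcal C$ be $\mathcal K_s(\mu)$ or one of the following subclasses:*

*(I) linear data whose matrices have unit diagonal and satisfy $|I-M_i|\le|I-M_s|$ for all $i$;*

*(II) linear data whose matrices are $M$-matrices;*

*(III) for $s\ge4$, linear data whose matrices are symmetric $M$-matrices.*

*Then*

$$\sup_{(M_i,g_i)\in\mathcal C}\ \inf_{\text{methods}}\ \sup_q\ \Theta(q)=\mu^\ell.$$

*The infimum may be taken over all instances of Method 2.1 with $\ell$ steps and $N\le pn$, or only over $\Omega$ and $\ell$ sets of splittings in (2.2). The Jacobi choice guarantees the factor $\mu^\ell$ from every initial vector.*

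*Proof.* Lemma 2.2 gives the upper bound. For the lower bound, let $0<\theta<\mu^\ell$, and choose $m$ and an odd $L$ as in Theorem 3.2. The linear versions of Examples 4.1–4.3 belong to the classes (I)–(III), respectively. By Theorem 3.2, Lemma 4.1 and (2.5), every method has $\Theta(q)>\theta$ for some $q$. □

In the same way, Theorem 3.1, Lemma 4.1 and (2.5) give an explicit bound.

**Theorem 4.2.** *Assume (3.7). For the nonlinear version of each of Examples 4.1–4.3, every instance of Method 2.1 with $\ell$ steps and arbitrary $N$ satisfies $\Theta(q)\ge(\mu e^{-2\nu})^\ell$ for some $q$.*

For fixed $\mu$, we have $\nu=O(\ell^2\ln n/n)$. On these nonlinear problems, the optimal factor per step therefore tends to $\mu$ even if $\ell$ grows, provided that $\ell=o(\sqrt{n/\ln n})$.

**Remark 4.1.** For the LCP with a symmetric matrix whose spectrum lies in $[1-\mu,1+\mu]$, the modified modulus method [6] has a factor of at most $\mu/(1+\sqrt{1-\mu^2})$. It uses $F_1=M_1$ and $\Omega=\sqrt{1-\mu^2}\,I$. Theorem 4.1(III) shows that this square-root acceleration is entirely lost in the worst case once there are four such matrices.

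**Remark 4.2.** Independence of $q$ is necessary in these theorems. If the Jacobian $A$ at the solution were known, the choice $P=A^{-1}$ would give the local factor $0$.

**Remark 4.3.** The theorems do not cover methods that re-evaluate the minimum after each coordinate update, such as the projected Gauss-Seidel method [14]. In the linear versions of Examples 4.1 and 4.2, that method updates

$$z_j\leftarrow\max\{0,\ (B_1z-q_1)_j,\ (B_2z-q_2)_j\}.$$

Visit the indices $1,\dots,m$, then each long cycle in increasing order, and finally the index $0$. Every new error is at most $c$ times the old error at index $0$, so one sweep contracts the maximum norm by $c=\mu/(2(\ell+m))$. Since $m$ may be arbitrarily large in Theorem 3.2, this factor can be arbitrarily small on data for which no $\ell$-step modulus-based splitting guarantees a given factor $\theta<\mu^\ell$.

## 5. Conclusions

For $s\ge2$, a fixed number $\ell$ of steps, and splittings independent of the constant vectors, the optimal convergence factor on $\mathcal K_s(\mu)$ is $\mu^\ell$. In this worst-case sense, the Jacobi splitting answers the question in [9], and an optimal two-step iteration is worth exactly two optimal one-step iterations. Dense splittings, matrix-valued relaxation and a fixed amount of linear memory do not improve the guarantee.

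Better splittings can still exist for individual problems and for narrower classes. The optimal factor remains undetermined for two or three symmetric matrices, and for $M$-matrices that are also entrywise ordered. An explicit dimension bound in Theorem 3.2 would also be of interest.
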